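# A Short Proof of Instance Optimality for Decoding by Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal $x\in\mathbb R^N$ is to be reconstructed from $n$ noisy measurements $y=\Phi x+e$. Cohen, Dahmen and DeVore showed that a decoder which runs at most $k$ rounds of thresholding, least squares and thinning is instance-optimal in probability in $\ell_2$, for $k$ up to a multiple of $n/\log(N/n)$. We give a short, self-contained proof for the same decoder. It rests on one induction: under the restricted isometry property, the residual of the $j$-th iterate is at most $\sqrt2$ times the residual of any $j$-sparse vector. The induction needs no convergence rate, no ordering of the entries of the signal, and no case distinction on the noise level. It also improves the error bound $92\sigma_k(x)+90\|e\|$ to $4\sigma_k(x)+\frac52\|e\|$, where $\sigma_k(x)$ is the error of best $k$-term approximation.

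**AMS Subject Classification:** 94A12, 41A25, 68P30

**Key Words:** Compressed sensing, instance optimality, thresholding, restricted isometry property, Lebesgue-type inequality.

## 1 Introduction

### 1.1 Background

Let $\Sigma_k$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzero entries. For $x\in\mathbb R^N$ and an index set $T$, the vector $x_T$ is obtained by setting the entries of $x$ outside $T$ to zero. If $S_k$ indexes $k$ entries of $x$ of largest modulus, then

$$\sigma_k(x)_{\ell_p}:=\min_{z\in\Sigma_k}\|x-z\|_{\ell_p}=\|x-x_{S_k}\|_{\ell_p}.$$

We drop the subscript when $p=2$.

In compressed sensing one observes $\Phi x$ for an $n\times N$ matrix $\Phi$, with $n$ much smaller than $N$. One would like a decoder $\Delta$ to be *instance-optimal*, meaning that

$$\|x-\Delta(\Phi x)\|\le C\sigma_k(x).\tag{1.1}$$

A single matrix cannot achieve this for all $x$ unless $n$ is comparable to $N$. A random matrix, however, can achieve it with high probability for each given $x$ once $n$ is of order $k\log(N/k)$. Both facts are from [6], where the decoder is an exhaustive search. The same guarantee was obtained for $\ell_1$-minimization in [14, 9], and for a thresholding decoder by Cohen, Dahmen and DeVore [7].

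The main result of [7] is its Theorem 4.1, whose deterministic core is its Theorem 3.1. The difficulty is that the decoder stops after at most $k$ rounds, however widely the entries of $x$ vary in size. Linear convergence, such as is known for iterative hard thresholding [2], is not enough, since it leaves an error term $\theta^k\|x\|$ with $0<\theta<1$.

The proof in [7] first derives recursions for the error and for the part of $x$ not yet located. A lemma on the decreasing rearrangement of $x$ converts geometric decay into termination, and a case analysis accounts for the noise. The iteration bounds for related decoders by Needell and Tropp [11], Bouchot, Foucart and Hitczenko [3], and Satpathi and Chakraborty [12] have the same two stages. They establish a rate and then count how many rounds are needed to capture entries of each size.

### 1.2 Objectives

Our aim is to prove the main result of [7] with neither of these stages. We leave the signal aside and show, for arbitrary data $y$, that the iterates $x^j$ satisfy

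$$\|y-\Phi x^j\|^2\le2\|y-\Phi z\|^2\qquad\text{for all }z\in\Sigma_j.\tag{1.2}$$

The induction step is as follows. Given $z\in\Sigma_{j+1}$, let $u$ be its restriction to the indices available in round $j+1$. That round produces a fit almost as good as $u$. If $u=z$, we are done. If not, then $u$ is $j$-sparse, so (1.2) applies to $u$ itself. The threshold, which is proportional to $\|y-\Phi x^j\|$, was therefore small compared with the residual of $u$. This forces $u$ to fit nearly as well as $z$.

Several ingredients have precedents. The closest is the analysis of orthogonal matching pursuit by Cohen, Dahmen and DeVore [8]. It propagates an inequality like (1.2), with a large multiple of $j$ steps, and uses that deleting terms from a competitor yields a sparser competitor. That proof still passes through geometric decay and the smallest coefficients of the competitor. Restricting a competitor to the active indices and completing a square appear in Zhang [15]. Jain, Tewari and Kar [10] study two-stage thresholding through the values of the objective. Thinning is handled through the best approximation property, as in [7, 11]. The step that we have not seen elsewhere is to apply the induction hypothesis to the restricted competitor $u$, so that the argument closes within a single round.

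The assumptions are stated in §2, the decoder and the deterministic theorem in §3, and the stochastic theorem in §4. The induction is carried out in §5, and §6 supplies a standard covering argument. No result of [7] is used. We do not treat the separate decoder without thinning of [7, §§6–7].

## 2 The Setting

Let $\Phi=\Phi(\omega)$ be a random $n\times N$ matrix on a probability space $(\Omega,\rho)$, with columns $\phi_1,\dots,\phi_N$. As in [7], the only probabilistic assumption is the following.

**P1:** There are constants $b_1,c_1>0$ such that, for each $v\in\mathbb R^N$ and $0<t<1$, the inequality

$$\big|\|\Phi v\|^2-\|v\|^2\big|\le t\|v\|^2\tag{2.1}$$

fails with probability at most $b_1\exp(-c_1nt^2)$.

A fixed matrix has the restricted isometry property **RIP**$(m,\eta)$ of Candès and Tao [5] if (2.1) holds with $t=\eta$ for all $v\in\Sigma_m$. It is well known that this can be verified on a finite set [1]. We use the following version, proved in §6.

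**Proposition 2.1** *For $1\le m\le N$ there is a set $Q_m\subset\mathbb R^N$ of at most $(27N/m)^m$ vectors with the following property. Every matrix that satisfies (2.1) with $t=1/64$ for all $v\in Q_m$ satisfies* **RIP**$(m,1/32)$.

## 3 The deterministic thresholding algorithm

### 3.1 The algorithm and the main result

The decoder of [7] takes data $y\in\mathbb R^n$, a sparsity level $1\le k\le N$ and a parameter $\delta>0$.

**DThresh**$[y,k,\delta]\to x^*$

1. Start with $j=0$, $x^0=0$ and $\Lambda_0=\emptyset$.
2. Put $r^j:=y-\Phi x^j$. If $j=k$ or $r^j=0$, return $x^*:=x^j$.
3. *Thresholding.* Form
$$\tilde\Lambda_{j+1}:=\{i:\ |\langle r^j,\phi_i\rangle|\ge\delta\|r^j\|/\sqrt k\}.$$
If this set is empty, return $x^*:=x^j$. If not, put $\bar\Lambda_{j+1}:=\Lambda_j\cup\tilde\Lambda_{j+1}$.
4. *Least squares and thinning.* Let $\hat x$ minimize $\|y-\Phi z\|$ among vectors $z$ supported in $\bar\Lambda_{j+1}$. Let $\Lambda_{j+1}\subseteq\bar\Lambda_{j+1}$ index $k$ entries of $\hat x$ of largest modulus, or be all of $\bar\Lambda_{j+1}$ if that set has fewer than $k$ elements. Put $x^{j+1}:=\hat x_{\Lambda_{j+1}}$, increase $j$ by one and go to step 2.

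Ties may be broken arbitrarily. We have made the stop at $r^j=0$ explicit. Without it, all $N$ indices would be selected and the least squares problem would have no unique solution.

**Theorem 3.1** *Let $0<\delta\le1/8$ and $\eta\le1/32$, and let $\Phi$ satisfy* **RIP**$(m,\eta)$ *for an integer $m\ge k(1+\frac3{2\delta^2})$. Then, for every $y\in\mathbb R^n$, the output of* **DThresh**$[y,k,\delta]$ *satisfies*

$$\|y-\Phi x^*\|\le\sqrt2\,\|y-\Phi z\|\qquad\text{for all }z\in\Sigma_k.\tag{3.1}$$

*When $y=\Phi x+e$, the following bounds hold.*

(i) *If $x\in\Sigma_k$, then $\|x-x^*\|\le\frac52\|e\|$.*

(ii) *For every $x\in\mathbb R^N$,*

$$\|x_{S_k}-x^*\|\le\tfrac52\big(\|\Phi(x-x_{S_k})\|+\|e\|\big),\tag{3.2}$$

*and $\|x-x^*\|$ is at most $\sigma_k(x)$ plus the right side of (3.2).*

(iii) *For every $x\in\mathbb R^N$,*

$$\|x-x^*\|\le\frac72\Big(\sqrt{1+\eta}\,\Big(\sigma_k(x)+\frac{\sigma_k(x)_{\ell_1}}{\sqrt k}\Big)+\|e\|\Big).$$

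The proof is given in §5.

### 3.2 Comparison with the original statement

Theorem 3.1 of [7] has the same conditions on $m$ and $\eta$. It requires $\delta\le1/32$ and has the constant $90$ in all three parts.

Its part (ii) is printed with $\|x-x^*\|$ on the left of (3.2), although the argument given there bounds $\|x_{S_k}-x^*\|$. The printed form cannot hold with any constant. Indeed, if $N>n+k$, choose a set $S$ of $k$ indices and a nonzero $h\in\ker\Phi$ that vanishes on $S$. Take $e=0$ and $x=M\mathbf 1_S+h$ with $M>\|h\|_{\ell_\infty}$. The right side of (3.2) is then zero, while $x\ne x^*$ because $x\notin\Sigma_k$. Part (ii) above is the corrected statement, and it suffices for the stochastic theorem.

## 4 Instance optimality in the stochastic setting

The decoder **SThresh** of [7] is **DThresh** run with the drawn matrix $\Phi(\omega)$.

**Theorem 4.1** *Assume* **P1** *and let $0<\delta\le1/8$. There is an $a>0$, depending only on $\delta$ and $c_1$, for which the following holds. For each $x\in\mathbb R^N$ there is an event $\Omega(x)$ with*

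$$\rho(\Omega(x)^c)\le2b_1\exp(-c_1n/2^{13})$$

*on which the output of* **SThresh**$[\Phi x+e,k,\delta]$ *satisfies*

$$\|x-x^*\|\le4\sigma_k(x)+\tfrac52\|e\|\tag{4.1}$$

*for all $e\in\mathbb R^n$ and all $k\in\{1,\dots,N\}$ with $k\log(3N/k)\le an$.*

**Proof:** Put $L:=\lceil1+\frac3{2\delta^2}\rceil$ and $a:=2^{-13}c_1/(3L)$. Let $K$ be the largest admissible $k$; if there is none, there is nothing to prove. With $m:=\min\{LK,N\}$ we have $K\le m\le LK$. Hence both $K$ and $\#Q_m$ are at most

$$(27N/m)^m\le(3N/K)^{3LK}\le\exp(c_1n/2^{13}).$$

Let $\Omega(x)$ be the event that (2.1) holds with $t=1/64$ for all vectors of $Q_m$ and for the $K$ vectors $x-x_{S_k}$, $1\le k\le K$. Each of these conditions fails with probability at most $b_1\exp(-c_1n/2^{12})$, so a union bound gives the stated probability.

On $\Omega(x)$ the matrix satisfies **RIP**$(LK,1/32)$, by Proposition 2.1 and because $\Sigma_{LK}=\Sigma_m$. For each admissible $k$, Theorem 3.1(ii) now gives

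$$\|x-x^*\|\le\sigma_k(x)+\tfrac52\big(\sqrt{65/64}\,\sigma_k(x)+\|e\|\big),$$

which implies (4.1). $\square$

**Remark 4.2** Theorem 4.1 of [7] assumes $\delta\le1/63$. It has the constants $92$ and $90$ in (4.1), and the larger number $8\cdot63^2$ in place of $2^{13}$. Its range is written as $k\le a'n/\log(N/n)$. Ours contains this range when $N\ge\gamma n$ for a fixed $\gamma>1$. Indeed, $s:=k/n$ is then at most $a'/\log\gamma$, and

$$k\log(3N/k)\le\big(a'+s\log(3/s)\big)n\le an$$

once $a'$ is small in terms of $a$ and $\gamma$. Some such proviso is implicit in [7]. For $N=n+1$ and large $n$, the written range would include $k=N$, which would mean exact recovery of arbitrary vectors from fewer than $N$ measurements.

## 5 Proof of Theorem 3.1

Fix $y$ and write $F(z):=\|y-\Phi z\|^2$. We have $m\ge2k$, and **RIP** gives

$$31\|h\|^2\le32\|\Phi h\|^2\le33\|h\|^2,\qquad h\in\Sigma_m.\tag{5.1}$$

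### 5.1 Two consequences of RIP

The first lemma says that step 4 does almost as well as any $k$-sparse vector on the available indices.

**Lemma 5.1** *If $x^{j+1}$ is computed, then $31F(x^{j+1})\le33F(u)$ for every $u\in\Sigma_k$ supported in $\bar\Lambda_{j+1}$.*

**Proof:** We first check that $\#\bar\Lambda_{j+1}\le m$, by the same count as in [7]. Let $I\subseteq\tilde\Lambda_{j+1}$ have $p\le m$ elements. Let $s_i$ be the sign of $\langle r^j,\phi_i\rangle$ for $i\in I$, and zero elsewhere. Then

$$p\,\delta\|r^j\|/\sqrt k\le\langle r^j,\Phi s\rangle\le\|r^j\|\sqrt{33p/32}.$$

As $r^j\ne0$, this gives $p\le33k/(32\delta^2)\le m-k$. Thus $\tilde\Lambda_{j+1}$ has no subset of size $m-k+1$, and so $\#\bar\Lambda_{j+1}\le m$.

Since $x^{j+1}$ is a best $k$-term approximation of $\hat x$, we have $\|x^{j+1}-\hat x\|\le\|u-\hat x\|$. Both differences are supported in $\bar\Lambda_{j+1}$, so (5.1) yields

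$$31\|\Phi(x^{j+1}-\hat x)\|^2\le33\|\Phi(u-\hat x)\|^2.$$

By Pythagoras' theorem, $F(v)=F(\hat x)+\|\Phi(v-\hat x)\|^2$ for every $v$ supported in $\bar\Lambda_{j+1}$. Adding $31F(\hat x)\le33F(\hat x)$ to the last display proves the lemma. $\square$

The second lemma bounds the cost of ignoring indices that fall below the threshold.

**Lemma 5.2** *Suppose that $\tilde\Lambda_{j+1}$ is computed, and let $\Gamma\supseteq\tilde\Lambda_{j+1}$ and $z\in\Sigma_k$. Let $u$ agree with $z$ on $\Gamma$ and with $x^j$ outside $\Gamma$. Then*

$$27F(u)\le31F(z)+5F(x^j).$$

**Proof:** Write $r:=r^j$, and split $z-x^j\in\Sigma_{2k}$ into its part $g$ on $\Gamma$ and its part $w$ outside $\Gamma$. Then $F(u)=\|r-\Phi g\|^2$ and $F(z)=\|r-\Phi(g+w)\|^2$. No index in the support of $w$ reaches the threshold, so

$$\langle r,\Phi w\rangle\le\frac{\delta\|r\|}{\sqrt k}\|w\|_{\ell_1}\le\frac{\sqrt2}8\|r\|\,\|w\|.$$

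We expand the squares and use (5.1) together with $\|g+w\|^2=\|g\|^2+\|w\|^2$:

$$\begin{aligned}
32\big(F(u)-F(z)\big)&=64\langle r,\Phi w\rangle+32\|\Phi g\|^2-32\|\Phi(g+w)\|^2\\
&\le8\sqrt2\,\|r\|\,\|w\|-31\|w\|^2+2\|g\|^2\\
&\le\tfrac{32}{31}\big(\|r\|^2+2\|\Phi g\|^2\big).
\end{aligned}$$

In the last line we maximized over $\|w\|$ and applied (5.1) to $g$. Now $\|r\|^2=F(x^j)$, and $\Phi g=r-(y-\Phi u)$ gives $\|\Phi g\|^2\le2F(x^j)+2F(u)$. Hence $31(F(u)-F(z))\le5F(x^j)+4F(u)$, which is the claim. $\square$

### 5.2 Analysis of DThresh

**Lemma 5.3** *Every computed iterate satisfies $F(x^j)\le2F(z)$ for all $z\in\Sigma_j$.*

**Proof:** For $j=0$ we have $z=0=x^0$. Assume the claim for $j$, and suppose that $x^{j+1}$ is computed, so that $j+1\le k$. Given $z\in\Sigma_{j+1}$, put $\Gamma:=\bar\Lambda_{j+1}$ and $u:=z_\Gamma$. This is the vector $u$ of Lemma 5.2, because $x^j$ vanishes outside $\Gamma$. We claim that

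$$17F(u)\le31F(z).\tag{5.2}$$

This is clear if $u=z$. Otherwise $u$ has fewer nonzero entries than $z$, so $u\in\Sigma_j$, and the induction hypothesis gives $F(x^j)\le2F(u)$. Inserting this in Lemma 5.2 proves (5.2). By Lemma 5.1,

$$F(x^{j+1})\le\tfrac{33}{31}F(u)\le\tfrac{33}{17}F(z)\le2F(z).\qquad\square$$

**Proof of (3.1):** Let $z\in\Sigma_k$. If the algorithm stops because $j=k$, apply Lemma 5.3. If it stops because $r^j=0$, there is nothing to prove. If it stops because $\tilde\Lambda_{j+1}=\emptyset$, apply Lemma 5.2 with $\Gamma=\emptyset$. Then $u=x^j=x^*$, and we get $22F(x^*)\le31F(z)$.

**Proof of (i):** Take $z=x$ in (3.1). Since $x-x^*\in\Sigma_{2k}$,

$$\sqrt{31/32}\,\|x-x^*\|\le\|\Phi(x-x^*)\|\le\|e\|+\|y-\Phi x^*\|\le(1+\sqrt2)\|e\|,$$

and $(1+\sqrt2)\sqrt{32/31}<5/2$.

**Proof of (ii):** Apply (i) to the signal $x_{S_k}$ with the noise $\Phi(x-x_{S_k})+e$. The bound on $\|x-x^*\|$ follows from the triangle inequality.

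**Proof of (iii):** We use the block decomposition of [4]. List the indices outside $S_k$ by decreasing $|x_i|$, and cut the list into blocks $T_1,T_2,\dots$ of length $k$, the last possibly shorter. Then $\|x_{T_1}\|\le\sigma_k(x)$. Each entry on $T_{l+1}$ is at most $\|x_{T_l}\|_{\ell_1}/k$ in modulus, so $\|x_{T_{l+1}}\|\le\|x_{T_l}\|_{\ell_1}/\sqrt k$. Therefore

$$\|\Phi(x-x_{S_k})\|\le\sqrt{1+\eta}\sum_l\|x_{T_l}\|\le\sqrt{1+\eta}\,\Big(\sigma_k(x)+\frac{\sigma_k(x)_{\ell_1}}{\sqrt k}\Big),$$

and (iii) follows from (ii). $\square$

## 6 Appendix: proof of Proposition 2.1

This is the covering argument of [1], in the version for quadratic forms found in [13].

For each set $T$ of $m$ indices, choose a maximal set $Q_T$ of unit vectors supported in $T$ whose mutual distances exceed $1/4$. The balls in $\mathbb R^T$ of radius $1/8$ around these vectors are disjoint and lie in a ball of radius $9/8$, so $\#Q_T\le9^m$. The union $Q_m$ of the sets $Q_T$ thus has at most $\binom Nm9^m\le(27N/m)^m$ elements.

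Suppose that (2.1) holds on $Q_m$ with $t=1/64$. Fix $T$, let $\Phi_T$ consist of the columns indexed by $T$, and put $A:=\Phi_T^{\top}\Phi_T-\mathrm{Id}$. Since $A$ is symmetric, its operator norm equals $|\langle Av,v\rangle|$ for some unit vector $v\in\mathbb R^T$. By maximality there is a $q\in Q_T$ with $\|v-q\|\le1/4$, and then

$$\|A\|\le|\langle Aq,q\rangle|+|\langle A(v-q),v+q\rangle|\le\tfrac1{64}+\tfrac12\|A\|.$$

Hence $\|A\|\le1/32$ for every $T$, which is **RIP**$(m,1/32)$. $\square$
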